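\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}

\allowdisplaybreaks

\title[Asymptotically extremal bodies]{Asymptotically extremal bodies for
transportation cost and log-Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find, to first order as $n\to\infty$, how small the log-Sobolev constant
and the $L_p$ transportation cost constants, $1\le p\le 2n/(n-2)$, of an
isotropic convex body $K\subset\R^n$ can be. In units of $1/(nL_K^2)$ the
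answers are $e$ and $4.9108\ldots$, and the simplex is asymptotically
extremal. For centrally symmetric bodies both numbers double, and the
$\ell_1^n$ ball is asymptotically extremal. The main step is to show that, for
log-concave measures, exponential integrability passes from linear to
Lipschitz functions with an arbitrarily small loss in the exponent, at the
price of a factor polynomial in $n$.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the
Hilbert--Schmidt norm of a tensor, and $\|\cdot\|$ is the operator norm of a
matrix. The uniform probability measure on a convex body $K\subset\R^n$ is
written $m_K$. The body is {\em isotropic} if it has volume one and $m_K$ is
centered with covariance $L_K^2\,\mathrm{Id}$. We call $K$ {\em normalized} if
$m_K$ is centered with covariance $\mathrm{Id}$. The letters $c,C$ denote
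positive constants, which are absolute unless we say otherwise.

Let $W_p$ be the $L_p$ Wasserstein distance and $H$ the relative entropy. The
{\em transportation cost constant} $\tau_p(K)$ and the {\em logarithmic
Sobolev constant} $\rho(K)$ are the best constants in
$$W_p(m_K,\nu)^2\le\frac{2}{\tau_p}H(\nu|m_K),\qquad
\Ent_{m_K}(f^2)\le\frac2\rho\int|\nabla f|^2\,dm_K,$$
where $\nu$ ranges over probability measures and $f$ over smooth functions.
Both are homogeneous of degree $-2$ in $K$. The constant $\tau_p$ is
nonincreasing in $p$, and $\rho\le\tau_2$ by \cite{OV}.

Meckes \cite{Meckes} observed that results of Bobkov \cite{Bobkov} and Alesker
\cite{Alesker} give
\begin{equation}\label{E:BA}
\rho(K)\ge\frac{c}{nL_K^2}
\end{equation}
for isotropic $K$. He also noted that the $\ell_1^n$ ball shows this order to
be correct, even for $\tau_1$. Much more is known today. Lee and Vempala
\cite{LV} replaced $n$ in (\ref{E:BA}) by the diameter of $K/L_K$. E.~Milman
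\cite{Milman} showed that $\rho(K)$ and $\tau_1(K)$ are always comparable, and
the recent preprint \cite{OpenAI} shows that their order is determined by the
subgaussian norms of linear functionals. The Kannan--Lov\'asz--Simonovits
(KLS) conjecture has also been proved; see \cite{BKL,BK} and the references
there.

All these results hold up to absolute factors, so they identify neither the
constant in (\ref{E:BA}) nor the worst bodies. We do both, to first order in
the dimension. For $0<s<1$ put
$$\Phi(s)=\frac{1}{2(1-s)^2\log\frac1{1-s}},\qquad
\Psi(s)=\frac{2\log\frac1{1-s}}{s^2}.$$
The minimum of $\Phi$ is $e$, at $s=1-e^{-1/2}$. The minimum of $\Psi$ is
$\tau_*=4.9108\ldots$, at $s=0.7153\ldots$.

\begin{thm}\label{T:Main}
Let $K\subset\R^n$, $n\ge3$, be an isotropic convex body, and let
$1\le p\le p_n:=2n/(n-2)$. The following hold as $n\to\infty$, uniformly in
$K$ and $p$.
\begin{enumerate}
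\item We have
$$\rho(K)\ge\frac{e-o(1)}{nL_K^2},\qquad
\tau_p(K)\ge\frac{\tau_*-o(1)}{nL_K^2}.$$
Both are asymptotic equalities for cones, in particular for the simplex.
\item If $K=-K$, the same bounds hold with $2e$ and $2\tau_*$. Both are
asymptotic equalities for the $\ell_1^n$ ball of volume one.
\end{enumerate}
\end{thm}

A cone here is the convex hull of a point and an $(n-1)$-dimensional convex
body. The range of $p$ cannot be enlarged, since $\tau_p(K)=0$ for every $K$
when $p>p_n$ (Corollary \ref{T:Range}).

Section \ref{S:Exp} contains the main step, a concentration inequality for
log-concave measures with the optimal exponent. In Section \ref{S:Iso} we
deduce an asymptotically sharp isoperimetric inequality for sets of
polynomially small measure, and relate isoperimetry to $\tau_p$. In the last
section we prove Theorem \ref{T:Main}, together with an asymptotically sharp
form of the theorem of Lee and Vempala.

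\section{Exponential integrability}\label{S:Exp}

The KLS theorem \cite[Theorem 1.1]{BKL} states that a log-concave probability
measure $\eta$ with covariance $\Sigma$ satisfies the Poincar\'e inequality
\begin{equation}\label{E:KLS}
\Var_\eta(f)\le P\int|\nabla f|^2\,d\eta
\end{equation}
with $P=C\|\Sigma\|$. Consequently Lipschitz functions are exponentially
integrable, with a small exponent $c\|\Sigma\|^{-1/2}$. We show that they have
essentially the same exponent as linear functions.

\begin{thm}\label{T:Exp}
Let $\mu$ be a centered probability measure on $\R^n$, $n\ge2$, with a
log-concave density. Suppose that $\int e^{\inprod zx}d\mu(x)\le b$ whenever
$|z|\le1$. Then for every $0<\lambda<1$ and every $1$-Lipschitz $F$ with
$\int F\,d\mu=0$,
$$\int e^{\lambda F}\,d\mu\le n^{C(b,\lambda)}.$$
\end{thm}

In dual form, the conclusion is the transportation inequality
$$\lambda W_1(\mu,\nu)\le H(\nu|\mu)+C(b,\lambda)\log n.$$
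Exponential measures on the line show that no $\lambda>1$ works for all $b$.
We do not know whether the dependence on $n$ is needed.

The proof uses Eldan's stochastic localization \cite{Eldan}, in the form of
\cite{LV}. Deriving concentration from the time at which the covariance
process becomes large is a known scheme; see \cite{LV,KL}. What is new is the
exponent in the tail estimate (\ref{E:Exit}) for that time. To obtain it we
follow finitely many cumulants along the process, and then use Gaussian
isoperimetry on path space.

For a compactly supported probability measure $\eta$ let
$\Lambda(z)=\log\int e^{\inprod zx}d\eta$, and let
$\kappa_j=\nabla^j\Lambda(0)$ be the $j$th cumulant tensor. Cumulant bounds
are used in \cite{BKL} to prove (\ref{E:KLS}). We need the easy converse
direction.

\begin{lemma}\label{T:Cumulants}
Suppose that $\eta$ satisfies (\ref{E:KLS}) with constant $P$. Then for every
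vector $u$ and every matrix $B$,
\begin{align*}
|\kappa_{j+1}(u,\cdot)|&\le j!\,P^{(j+1)/2}|u|\qquad(j\ge1),\\
|\kappa_{j+1}(B,\cdot)|&\le j!\,P^{(j+1)/2}|B|\qquad(j\ge2).
\end{align*}
\end{lemma}

\begin{proof}
We may take $\eta$ centered and $B$ symmetric. Consider the Appell polynomials
$q_k(x)=\nabla_z^k\,e^{\inprod zx-\Lambda(z)}|_{z=0}$. They have mean zero for
$k\ge1$, and for a symmetric $k$-tensor $Q$,
$$\partial_i\inprod Q{q_k}=k\inprod{Q(e_i,\cdot)}{q_{k-1}}.$$
By (\ref{E:KLS}) and induction, $\inprod Q{q_k}$ has $L_2(\eta)$ norm at most
$k!P^{k/2}|Q|$. Hence, for $k\ge1$, the function
$G(z)=\int g(x)e^{\inprod zx-\Lambda(z)}d\eta$ satisfies
$$|\nabla^kG(0)|\le k!\,P^{k/2}\,\Var_\eta(g)^{1/2}.$$
The choice $g(x)=\inprod ux$ gives the first estimate.

For $g(x)=\inprod{Bx}x$ we have $\Var_\eta(g)\le4P^2|B|^2$ and
$$G=\inprod B{\nabla^2\Lambda}+\inprod{B\nabla\Lambda}{\nabla\Lambda}.$$
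Let $J_i$ denote $\kappa_{i+1}$ regarded as an $n\times n^i$ matrix, so that
$\|J_i\|\le i!P^{(i+1)/2}$. Since $\nabla\Lambda(0)=0$, the $k$th derivative of
the last term at $0$ is a sum, over $1\le i\le k-1$, of $\binom ki$ copies of
$J_i^TBJ_{k-i}$ with permuted indices. Its norm is therefore at most
$(k-1)k!P^{k/2+1}|B|$. It follows that
$|\kappa_{k+2}(B,\cdot)|\le(k+1)!P^{k/2+1}|B|$.
\end{proof}

It is enough to prove Theorem \ref{T:Exp} for compactly supported $\mu$.
Indeed, conditioning on a large ball and recentering replaces $b$ by at most
$2b$, and Fatou's lemma then applies.

Let $\mu_{t,\theta}$ be the probability measure proportional to
$e^{\inprod\theta x-t|x|^2/2}d\mu(x)$. Write $a(t,\theta)$ for its mean and
$\Sigma(t,\theta)=\nabla_\theta a(t,\theta)$ for its covariance. For each
continuous path $\omega$ starting at $0$, the equation
\begin{equation}\label{E:Flow}
\theta_t=\omega_t+\int_0^ta(s,\theta_s)\,ds
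\end{equation}
has a unique solution. We write $\mu_t,a_t,\Sigma_t$ for the values at
$(t,\theta_t)$. When $\omega$ is a standard Brownian motion and $g$ is bounded,
$\int g\,d\mu_t$ is a martingale, with
\begin{equation}\label{E:Mart}
d\int g\,d\mu_t=\inprod{\int g(x)(x-a_t)\,d\mu_t}{d\omega_t};
\end{equation}
see \cite{KL}.

\begin{lemma}\label{T:Tube}
For every $0<\lambda_1<1$ there are $c,M>0$, depending only on $b$ and
$\lambda_1$, such that with probability at least $1/2$,
$$\|\Sigma(t,\theta)\|\le M\quad\mbox{whenever}\quad
0\le t\le\frac c{\log n}\quad\mbox{and}\quad|\theta-\theta_t|\le\lambda_1.$$
\end{lemma}

\begin{proof}
Constants in this proof depend on $b$ and $\lambda_1$. Put $T=c/\log n$. Fix
$\lambda_2\in(\lambda_1,1)$ and an even $d\ge2$ with $\lambda_2(2eb)^{1/d}<1$.
For unit vectors $u$ and even $k$, the hypothesis gives
$\int\inprod ux^kd\mu\le b\,k!$. In particular $\|\Sigma_0\|\le2b$. We first
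show that with probability at least $1/2$,
\begin{equation}\label{E:Moment}
\int\inprod u{x-a_t}^d\,d\mu_t\le2b\,d!\qquad\mbox{for all $t\le T$ and $|u|=1$.}
\end{equation}

The $d$th central moment of a random variable is a fixed polynomial in its
cumulants of orders $2,\dots,d$, and at time $0$ these cumulants are bounded
by a constant. So there is a constant $0<\delta<b$ such that (\ref{E:Moment})
holds as long as none of the numbers $\kappa_j(u^{\otimes j})$, $2\le j\le d$,
$|u|=1$, has changed by more than $\delta$.

By (\ref{E:Mart}) and It\^o's formula, the logarithmic Laplace transform of
$\mu_t$ satisfies
$$d\Lambda_t(z)=\inprod{\nabla\Lambda_t(z)-a_t}{d\omega_t}
-\tfrac12|\nabla\Lambda_t(z)-a_t|^2dt.$$
Differentiating $j$ times at $z=0$ gives
$$d\kappa_j(u^{\otimes j})=dN_t(u^{\otimes j})-\frac12\sum_{i=1}^{j-1}\binom ji
\inprod{\kappa_{i+1}(u^{\otimes i},\cdot)}
{\kappa_{j-i+1}(u^{\otimes(j-i)},\cdot)}dt,$$
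where $N_0=0$, $dN_t=\sum_iG_i\,d\omega_t^i$ and $G_i=\kappa_{j+1}(e_i,\cdot)$.

Stop the process when $\|\Sigma_t\|$ reaches $4b$. Until then Lemma
\ref{T:Cumulants} applies with $P=Cb$, so the drift is bounded by a constant.
Regard $N_t$ and $G_i$ as $n\times n^{j-1}$ matrices. Then
\begin{align*}
\Bigl\|\sum_iG_iG_i^T\Bigr\|&=\sup_{|u|=1}|\kappa_{j+1}(u,\cdot)|^2,\\
\Bigl\|\sum_iG_i^TG_i\Bigr\|&=\sup_{|B|=1}|\kappa_{j+1}(B,\cdot)|^2,
\end{align*}
and by the same lemma both are at most a constant $V$. Let $\widetilde N_t$ be
the symmetric matrix with off-diagonal blocks $N_t$, $N_t^T$ and zero diagonal
blocks. Its size is at most $n^j$. On symmetric matrices, the second
derivative of $\tr e^N$ in the direction $G$ is at most $\tr(e^NG^2)$. Hence
$e^{-r^2Vt/2}\tr e^{r\widetilde N_t}$ is a supermartingale for every $r>0$. The
maximal inequality, with $r=\delta/(2VT)$, yields
$$\Prob\Bigl(\sup_{t\le T}\|N_t\|\ge\delta/2\Bigr)\le n^je^{-\delta^2/(8VT)}.$$
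If $c$ is small, these probabilities sum over $2\le j\le d$ to at most $1/2$,
and the drift contributes at most $\delta/2$. On the remaining event the
stopped cumulants change by at most $\delta$. The case $j=2$ then gives
$\|\Sigma_t\|\le3b$, so the process is not stopped by time $T$. This proves
(\ref{E:Moment}).

If a real random variable $\xi$ has a log-concave density, then by
\cite{Borell73}
\begin{equation}\label{E:Borell}
k\mapsto\log\frac{\E[\xi^k1_{\xi>0}]}{\Gamma(k+1)}
\quad\mbox{is concave on $[0,\infty)$.}
\end{equation}
Take $\xi=\inprod u{x-a_t}$ under $\mu_t$. Since $\xi$ is centered,
$\Prob(\xi>0)\ge1/e$ by Gr\"unbaum's inequality. So (\ref{E:Moment}) and
(\ref{E:Borell}) give $\E\xi_+^k\le k!(2eb)^{k/d}$ for $k\ge d$, while
$\E\xi_+^k\le1+2b\,d!$ for $k<d$. Summing the exponential series, we get
$$\int e^{\inprod z{x-a_t}}d\mu_t\le C\qquad\mbox{for $|z|\le\lambda_2$.}$$
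This integral is also at least $1$, by Jensen's inequality. For
$|z|\le\lambda_1$ and $|u|=1$, the inequality $y^2\le2r^{-2}\cosh(ry)$ with
$r=\lambda_2-\lambda_1$ now gives
$$\inprod{\Sigma(t,\theta_t+z)u}u
\le\int\inprod u{x-a_t}^2e^{\inprod z{x-a_t}}d\mu_t
\le\frac{2C}{(\lambda_2-\lambda_1)^2},$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Exp}]
Fix $\lambda<\lambda_0<\lambda_1<1$. Take $M$ and $T=c/\log n$ from Lemma
\ref{T:Tube}, decreasing $c$ so that $\lambda_0e^{MT}<\lambda_1$. Let
$\mathcal G$ be the set of paths for which the conclusion of that lemma holds,
and put
$$\sigma=T\wedge\inf\{t:\|\Sigma_t\|\ge2M\}.$$
We claim that
\begin{equation}\label{E:Exit}
\Prob(\sigma\le t)\le e^{-\lambda_0^2/(2t)}\qquad\mbox{for $0<t<T$.}
\end{equation}

Since $\Prob(\mathcal G)\ge1/2$, the isoperimetric inequality for Wiener
measure \cite{Borell75} shows that, with probability at least
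$1-e^{-\lambda_0^2/(2t)}$, we can write $\omega=\omega'+h$ with
$\omega'\in\mathcal G$ and $\int_0^T|\dot h|^2\le\lambda_0^2/t$. In that case
$|h_s|\le\lambda_0$ for $s\le t$. Let $\theta'$ solve (\ref{E:Flow}) for
$\omega'$. The map $a(s,\cdot)$ is $M$-Lipschitz on the ball of radius
$\lambda_1$ about $\theta'_s$. As long as $s\le t$ and $\theta$ has stayed in
these balls, Gronwall's inequality gives
$$|\theta_s-\theta'_s|\le\lambda_0e^{MT}<\lambda_1.$$
So $\theta$ stays in them up to time $t$. Hence $\|\Sigma_s\|\le M$ for
$s\le t$, which proves (\ref{E:Exit}).

The measure $\mu_\sigma$ is $\sigma$-uniformly log-concave. Put
$F_t=\int F\,d\mu_t$. Optional stopping, the Bakry--\'Emery criterion and
Herbst's argument give
\begin{equation}\label{E:Stop}
\int e^{\lambda F}d\mu=\E\int e^{\lambda F}d\mu_\sigma
\le\E\exp\Bigl(\lambda F_\sigma+\frac{\lambda^2}{2\sigma}\Bigr).
\end{equation}
By (\ref{E:Mart}) and (\ref{E:KLS}), before time $\sigma$ the quadratic
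variation of $F_t$ grows at rate at most
$\|\Sigma_t\|\Var_{\mu_t}(F)\le CM^2$. Thus
$\E e^{rF_\sigma}\le e^{Cr^2M^2T}$ for all real $r$. On the other hand,
integrating (\ref{E:Exit}) gives
$$\E e^{\lambda\lambda_0/(2\sigma)}\le e^{1/(2T)}+\frac\lambda{\lambda_0-\lambda},$$
and $e^{1/(2T)}=n^{1/(2c)}$. The theorem follows from H\"older's inequality in
(\ref{E:Stop}), with exponent $\lambda_0/\lambda$ on the factor
$e^{\lambda^2/(2\sigma)}$.
\end{proof}

We will apply Theorem \ref{T:Exp} to normalized bodies which satisfy
\begin{equation}\label{E:Hyp}
\int e^{\inprod zx}\,dm_K(x)\le b\qquad\mbox{whenever $|z|\le\beta$.}
\end{equation}
Let $\xi=\inprod ux$, $|u|=1$, be a marginal of a normalized body, and let
$\Lambda(s)=\log\E e^{s\xi}$. A log-concave random variable of mean zero and
variance one has third moment at most $2$ in absolute value \cite{BE}. Applied
to the exponential tilts of $\xi$, this says that
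\begin{equation}\label{E:Lip}
\gamma_u(s):=\Lambda''(s)^{-1/2}\quad\mbox{is $1$-Lipschitz, with $\gamma_u(0)=1$.}
\end{equation}
Hence $\Lambda(s)\le-s-\log(1-s)$ for $0\le s<1$. If $K=-K$, then
(\ref{E:Borell}) applied to $|\xi|$ gives $\E|\xi|^k\le k!\,2^{-k/2}$ for
$k\ge2$, so $\E e^{s\xi}\le(1-s^2/2)^{-1}$ for $|s|<\sqrt2$. Thus
(\ref{E:Hyp}) holds, with $b$ depending only on $\beta$, for every $\beta<1$ in
general and for every $\beta<\sqrt2$ in the symmetric case.

\section{Relation to isoperimetry}\label{S:Iso}

For a Borel set $A\subset K$ let $A_r$ be its closed $r$-neighborhood. The
{\em isoperimetric profile} of $K$ is
$$I(v)=\inf_{m_K(A)=v}\ \liminf_{r\to0}\frac{m_K(A_r)-m_K(A)}r.$$
We use the following known facts.
\begin{enumerate}
\item[(I1)] The function $I^{n/(n-1)}$ is concave, $I(v)=I(1-v)$, and $I(v)$
is continuous in $K$ for the Hausdorff distance \cite{Kuwert,RV}. In
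particular $I(v)/v^{1-1/n}$ is nonincreasing.
\item[(I2)] If $K$ is smooth, the infimum is attained by a set $A$ whose
relative boundary has, on its regular part, constant mean curvature
$h\le I(v)/v$. This set satisfies the Heintze--Karcher inequality
$m_K(A_r)\le v+I(v)\int_0^re^{ht}dt$; see \cite{Milman}. Consequently
$m_K(A_r)\le ve^{rI(v)/v}$.
\item[(I3)] If $I$ is at least $\sqrt\rho$ times the Gaussian profile, then
$\rho(K)\ge\rho$ \cite{BL,BM}. The Gaussian profile is at most
$v\sqrt{2\log(1/v)}$, so
$$\frac1{\rho(K)}\le\sup_{0<v\le1/2}2\Bigl(\frac v{I(v)}\Bigr)^2\log\frac1v.$$
\item[(I4)] If $K$ is normalized, then $I(v)\ge cv$ for $v\le1/2$. This is the
isoperimetric form of the KLS theorem.
\end{enumerate}

For small sets we can determine the constant in (I4).

\begin{thm}\label{T:Iso}
Let $K\subset\R^n$ be a normalized convex body satisfying (\ref{E:Hyp}), and
let $0<\varepsilon<1$. There is $C=C(\varepsilon,\beta,b)$ such that
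$$I(v)\ge(1-\varepsilon)\beta\,v^{1-1/n}
\qquad\mbox{if $n\ge C$ and $v\le n^{-C}$.}$$
In particular, with $C=C(\varepsilon)$, this inequality holds with $\beta=1$
for all normalized bodies, and with $\beta=\sqrt2$ for the centrally symmetric
ones.
\end{thm}

The constants $1$ and $\sqrt2$ are optimal. To see this, cut a cone parallel
to its base, or the $\ell_1^n$ ball parallel to a coordinate hyperplane. The
passage from concentration to isoperimetry below follows E.~Milman
\cite{Milman}.

\begin{proof}
Let $\lambda=(1-\varepsilon/2)\beta$. Theorem \ref{T:Exp}, applied to
$\beta K$, gives $\int e^{\lambda F}dm_K\le n^{C_1}$ for all $1$-Lipschitz $F$
of mean zero.

Suppose that $K$ is smooth, let $A$ be as in (I2), and let $r_0$ be the mean
of $\operatorname{dist}(\cdot,A)$. Taking $F=r_0-\operatorname{dist}(\cdot,A)$
gives $ve^{\lambda r_0}\le n^{C_1}$. Taking the opposite function gives
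$m_K(A_r)\ge1/2$ for $r=r_0+\lambda^{-1}\log(2n^{C_1})$. By (I2), for $v<1/2$,
$$\frac{I(v)}v\ge\frac1r\log\frac1{2v}
\ge\lambda\,\frac{\log(1/(2v))}{\log(2/v)+2C_1\log n}.$$
A general $K$ is a limit of smooth centered bodies satisfying (\ref{E:Hyp})
with $2b$ in place of $b$. By (I1), the resulting bound on $I(v)/v$ therefore
holds for every $K$, with a larger $C_1$.

Choose $C_2$ so that the right-hand side is at least $(1-3\varepsilon/4)\beta$
at $v_0=n^{-C_2}$. For $v\le v_0$, (I1) gives
$I(v)/v^{1-1/n}\ge v_0^{1/n}I(v_0)/v_0$. Since $v_0^{1/n}\to1$, the theorem
follows.
\end{proof}

Fact (I3) will be enough for $\rho$. For $\tau_p$ we need a different
argument, because the inequality $\rho\le\tau_2$ loses a constant factor and
says nothing about $p>2$. Let $\zeta$ be the measure on $\R$ with density
$\frac12e^{-|u|}$. Define an odd increasing function $\varphi$ by
$$\varphi'(u)=\frac v{I(v)},\qquad v=\tfrac12e^{-|u|}.$$
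The integrated form of the isoperimetric inequality \cite{BH} says that, for
$u\le u'$,
\begin{equation}\label{E:Enlarge}
m_K(A)\ge\zeta(-\infty,u]\quad\Longrightarrow\quad
m_K(A_{\varphi(u')-\varphi(u)})\ge\zeta(-\infty,u'].
\end{equation}
By (I1), $e^{u/n}\varphi'(u)$ is nonincreasing on $[0,\infty)$. Hence for
$u,z\ge0$,
\begin{equation}\label{E:Phi}
\varphi(z+u)-\varphi(z)\le e^{-z/n}\varphi(u),\qquad
\varphi(u)\le\varphi'(0)\min(u,n).
\end{equation}

Talagrand \cite{Talagrand} proved that, for $0<\varepsilon<1$, the optimal
cost of transporting $\zeta$ to a probability measure $\nu$ is at most
$H(\nu|\zeta)$ when the cost function is $w_\varepsilon(|x-y|)$, where
$$w_\varepsilon(u)=\frac{1-\varepsilon}\varepsilon
\bigl(\varepsilon u-1+e^{-\varepsilon u}\bigr).$$
Gozlan \cite{Gozlan} transferred this inequality to other measures on the line
by monotone maps. We combine that idea with rearrangement, and use the factor
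$e^{-z/n}$ in (\ref{E:Phi}) to reach the exponent $p_n$. For $0<D\le\infty$ put
$$S_D=\sup_{u>0}\frac{\min(\varphi(u),D)^2}{w_\varepsilon(u)}.$$

\begin{prop}\label{T:Transfer}
For every convex body $K\subset\R^n$, $n\ge3$, of diameter at most $D$, and
every $0<\varepsilon<1$,
\begin{align*}
\sqrt{2/\tau_2(K)}&\le\sqrt{S_D}+C\varphi'(0),\\
\sqrt{2/\tau_{p_n}(K)}&\le(Cn)^{2/n}\sqrt{S_\infty}+C\varphi'(0).
\end{align*}
\end{prop}

\begin{proof}
For a function $f$ on $K$, let
$$f^*(u)=\min\{t:m_K(f\le t)\ge\zeta(-\infty,u]\}$$
be its increasing rearrangement with respect to $\zeta$. Given $\nu=g\,m_K$,
put $\nu^*=g^*\zeta$ and $H=H(\nu|m_K)=H(\nu^*|\zeta)$. Let $(X,Y)$ be the
monotone coupling of $\zeta$ and $\nu^*$. Since $g^*$ is nondecreasing,
$U=Y-X$ is nonnegative. The monotone coupling is optimal for convex costs, so
Talagrand's inequality gives
\begin{equation}\label{E:Tal}
\E w_\varepsilon(U)\le H.
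\end{equation}

Let $\psi$ be continuous and nondecreasing. Suppose that $f_0,f_1$ are
continuous functions on $K$ with $f_1(y)-f_0(x)\le\psi(|x-y|)$. Applying
(\ref{E:Enlarge}) to $A=\{f_0\le f_0^*(u)\}$ gives
$$f_1^*(u')\le f_0^*(u)+\psi(\varphi(u')-\varphi(u))\qquad\mbox{for $u\le u'$.}$$
By the Hardy--Littlewood inequality,
$$\int f_1\,d\nu-\int f_0\,dm_K\le\E[f_1^*(Y)-f_0^*(X)]
\le\E\psi(\varphi(Y)-\varphi(X)).$$
Kantorovich duality, with $\psi(r)=\min(r,D)^p$, now yields
\begin{equation}\label{E:Dual}
W_p(m_K,\nu)^p\le\E\min(\varphi(Y)-\varphi(X),D)^p.
\end{equation}

Let $Z$ be the distance from $0$ to the interval $[X,Y]$. By (\ref{E:Phi}),
\begin{equation}\label{E:Split}
\varphi(Y)-\varphi(X)\le e^{-Z/n}\varphi(U)+\varphi'(0)|X|1_{X<0<Y}.
\end{equation}
The event $\{X<0<Y\}$ has the form $\{-a<X<0\}$ with $0\le a\le\infty$. Its
probability is $\frac12(1-e^{-a})=\nu^*(0,\infty)-\frac12$, which is at most
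$\sqrt H$ by Pinsker's inequality. So for $p\le6$, the last term of
(\ref{E:Split}) has $L_p$ norm at most
$C\varphi'(0)\min(a,1)\le C'\varphi'(0)\sqrt H$. Together with (\ref{E:Tal})
and (\ref{E:Dual}), this proves the first estimate.

For the second we need the pointwise bound
\begin{equation}\label{E:Point}
e^{-Z}\min(U,1)^2\le CH.
\end{equation}
For every Borel set $J$,
$$H\ge\int(\sqrt{g^*}-1)^2d\zeta
\ge\bigl(\sqrt{\nu^*(J)}-\sqrt{\zeta(J)}\bigr)^2.$$
Take $J=[Y,\infty)$ if $X\ge0$, and $J=(-\infty,Y]$ if $Y\le0$. In both cases
the right-hand side equals $\frac12e^{-Z}(1-e^{-U/2})^2$. If $X<0<Y$, the two
measures of $(-\infty,Y]$ differ by $\zeta[X,Y]\ge c\min(U,1)$, and Pinsker's
inequality applies. This proves (\ref{E:Point}).

Letting $u\to0$ in the definition of $S_\infty$ shows that
$\varphi'(0)^2\le S_\infty$. So (\ref{E:Phi}) and (\ref{E:Point}) give
$\varphi(U)\le Cn\,e^{Z/2}\sqrt{S_\infty H}$. For $p=p_n$ we have
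$(p-2)/2=p/n$, and therefore
\begin{align*}
\E\bigl(e^{-Z/n}\varphi(U)\bigr)^p
&\le\bigl(Cn\sqrt{S_\infty H}\bigr)^{p-2}\,\E\varphi(U)^2\\
&\le(Cn)^{2p/n}(S_\infty H)^{p/2},
\end{align*}
by (\ref{E:Tal}). Now (\ref{E:Dual}) and (\ref{E:Split}) give the second
estimate.
\end{proof}

\begin{cor}\label{T:Range}
For every convex body $K\subset\R^n$, $n\ge3$, we have
$c\,\tau_1(K)\le\tau_p(K)\le\tau_1(K)$ if $1\le p\le p_n$, and $\tau_p(K)=0$ if
$p>p_n$.
\end{cor}

\begin{proof}
The $L_1$ transportation inequality gives normal concentration. By
\cite{Milman} this implies $I(v)\ge c\sqrt{\tau_1}\,v\sqrt{\log(1/v)}$ for
$v\le1/2$. Hence $\varphi(u)^2\le C\min(u^2,u)/\tau_1$, and the first claim
follows from Proposition \ref{T:Transfer} with $\varepsilon=1/2$.

For the second, let $\nu$ be uniform on $K$ with an interior ball of radius
$r$ removed. As $r\to0$, $H(\nu|m_K)$ has order $r^n$, while $W_p(m_K,\nu)^2$
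has order at least $r^{2+2n/p}$. Finally, $2+2n/p<n$ when $p>p_n$.
\end{proof}

\section{Extremal bodies}\label{S:Extremal}

Lee and Vempala \cite{LV} proved that $\rho(K)\ge c/D$ for normalized bodies of
diameter at most $D$, and used a truncated cone to show that the order is
correct. We prove the following refinement together with Theorem \ref{T:Main}.
The variable $s$ always ranges in $(0,1)$.

\begin{thm}\label{T:Diam}
Let $K\subset\R^n$ be a normalized convex body of diameter at most $D$, and
let $1\le p\le2$. Then as $n\to\infty$, uniformly in $K$, $D$ and $p$,
$$\rho(K)\ge\frac{1-o(1)}n\inf_{s\le D/n}\Phi(s),\qquad
\tau_p(K)\ge\frac{1-o(1)}n\inf_{s\le D/n}\Psi(s).$$
If $D/\sqrt n\to\infty$, both bounds are asymptotically attained by truncated
cones.
\end{thm}

In particular, when $\sqrt n\ll D\ll n$, the smallest possible values of $\rho$
and of $\tau_2$ are asymptotic to $1/(2D)$ and $2/D$ respectively.

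\begin{proof}[Proof of the lower bounds in Theorems \ref{T:Main} and
\ref{T:Diam}]
By homogeneity we may take $K$ normalized. Assume (\ref{E:Hyp}) with fixed
$\beta$ and $b$. Let $D\le\infty$ be at least the diameter of $K$, and put
$s_0=\beta D/n$. We show that
\begin{equation}\label{E:General}
\begin{split}
n\rho(K)&\ge(1-o(1))\beta^2\inf_{s\le s_0}\Phi(s),\\
n\tau_p(K)&\ge(1-o(1))\beta^2\inf_{s\le s_0}\Psi(s),
\end{split}
\end{equation}
where $p=2$ if $D<\infty$ and $p=p_n$ if $D=\infty$. The lower bounds in both
theorems follow on letting $\beta$ increase to $1$, or to $\sqrt2$ in the
symmetric case.

Fix $0<\varepsilon<1$. Constants below may depend on $\varepsilon,\beta,b$.
Since $\int|x|^2dm_K=n$, we have $D\ge\sqrt n$. So both infima in
(\ref{E:General}) are $O(\sqrt n)$, and contributions of size $o(\sqrt n)$ to
$1/\rho$ or $1/\tau_p$ are negligible.

For $A\subset K$ and $0<t<1$ we have $(1-t)A+tK\subset K\cap A_{tD}$. As in
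\cite{Bobkov}, the Brunn--Minkowski inequality then gives
$$I(v)\ge\frac nD\,v^{1-1/n}(1-v^{1/n}).$$
Write $v=(1-s)^n$. For $v\le n^{-C}$, this bound and Theorem \ref{T:Iso} give
$$\frac v{I(v)}\le\frac{1-s}{(1-\varepsilon)\beta}\min(1,s_0/s),$$
and therefore
$$2\Bigl(\frac v{I(v)}\Bigr)^2\log\frac1v
\le\frac n{(1-\varepsilon)^2\beta^2}\cdot\frac{\min(1,s_0/s)^2}{\Phi(s)}.$$
With $s=1-e^{-x}$, the function $s^2\Phi(s)=(e^x-1)^2/(2x)$ is increasing. So
the supremum of the right-hand side may be restricted to $s\le s_0$. For
$n^{-C}<v\le1/2$, the left-hand side is $O(\log n)$ by (I4). Since
$\varepsilon$ is arbitrary, (I3) gives the first line of (\ref{E:General}).

By (I4), $\varphi'\le C$ everywhere. By Theorem \ref{T:Iso},
$\varphi'(u)\le e^{-u/n}/((1-\varepsilon)\beta)$ for $u\ge C\log n$. Put
$s=1-e^{-u/n}$. Then, uniformly for $u\ge n^{1/4}$,
$$\varphi(u)\le\frac{(1+o(1))\,ns}{(1-\varepsilon)\beta},\qquad
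w_\varepsilon(u)\ge(1-o(1))(1-\varepsilon)\,n\log\frac1{1-s}.$$
For $u\le n^{1/4}$ we have $\varphi(u)^2/w_\varepsilon(u)\le Cn^{1/4}$, because
$w_\varepsilon(u)\ge c\min(u,u^2)$. Hence
$$S_D\le\frac{(1+o(1))\,n}{(1-\varepsilon)^3\beta^2}
\sup_s\frac{\min(s,s_0)^2}{\log\frac1{1-s}}
=\frac{(1+o(1))\,2n}{(1-\varepsilon)^3\beta^2\inf_{s\le s_0}\Psi(s)}.$$
Proposition \ref{T:Transfer} now gives the second line of (\ref{E:General}).
\end{proof}

\begin{proof}[Proof of sharpness in Theorems \ref{T:Main} and \ref{T:Diam}]
Let $s\le3/4$ with $sn\to\infty$, let $\ell\sim n/\beta$, and put $t_0=s\ell$.
Suppose that $t=\inprod ux+\mathrm{const}$, with $|u|=1$, has mean $O(1)$ under
$m_K$. Suppose also that on the interval $|t-t_0|\le\sqrt{t_0}$ its density is
$$q_0(t)=a(1-t/\ell)^{n-1},\qquad\log a=O(1).$$
Fix a smooth function $\chi$ supported in $(-1,1)$ with $\int\chi^2=1$, and set
$$\chi_0(t)=t_0^{-1/4}\chi\Bigl(\frac{t-t_0}{\sqrt{t_0}}\Bigr),\qquad
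f=\frac{\chi_0(t)}{\sqrt{q_0(t)}},\qquad\nu=f^2m_K.$$
Under $\nu$ the variable $t$ has density $\chi_0^2$. Hence
$$H(\nu|m_K)=\Ent_{m_K}(f^2)=\int\chi_0^2\log\frac{\chi_0^2}{q_0}\,dt
=(1+o(1))\,n\log\frac1{1-s}$$
and
$$\int|\nabla f|^2dm_K
=\int\Bigl(\chi_0'+\frac{n-1}{2(\ell-t)}\chi_0\Bigr)^2dt
=\frac{\beta^2+o(1)}{4(1-s)^2}.$$
Comparing the means of $t$ gives $W_1(m_K,\nu)\ge(1-o(1))sn/\beta$. Thus, for
all $p\ge1$,
\begin{equation}\label{E:Upper}
n\rho(K)\le(1+o(1))\beta^2\Phi(s),\qquad
n\tau_p(K)\le(1+o(1))\beta^2\Psi(s).
\end{equation}

In a normalized cone, the distance from the base has density
$\frac n\ell(1-t/\ell)^{n-1}$ on $[0,\ell]$. Its variance is one, which forces
$\ell^2=(n+1)^2(n+2)/n$. So (\ref{E:Upper}) holds with $\beta=1$. In the
normalized $\ell_1^n$ ball, a coordinate has density
$\frac n{2\ell}(1-|t|/\ell)^{n-1}$ with $\ell^2=(n+1)(n+2)/2$. So
(\ref{E:Upper}) holds with $\beta=\sqrt2$. Choosing $s$ to minimize $\Phi$ or
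$\Psi$ completes the proof of Theorem \ref{T:Main}.

Finally, let $D/\sqrt n\to\infty$, fix a small $\varepsilon>0$, and consider
$$\{(t,y)\in\R\times\R^{n-1}:\ 0\le t\le(1-\varepsilon)\min(D,n),\
|y|\le\sqrt n\,(1-t/n)\}.$$
Here $t$ converges, with all its moments, to a standard exponential variable.
It follows that the covariance matrix is within $o(1)$ of $\mathrm{Id}$ in
operator norm. So for large $n$ the normalized image of this body has diameter
at most $D$. It satisfies (\ref{E:Upper}) with $\beta=1$ and
$s=(1-2\varepsilon)s_1$, where $s_1$ minimizes $\Phi$ or $\Psi$ subject to
$s_1\le D/n$. Replacing $s_1$ by $s$ changes $\Phi$ and $\Psi$ by a factor
$1+O(\varepsilon)$, so it remains to let $\varepsilon$ tend to zero slowly.
\end{proof}

Theorem \ref{T:Diam} shows that some truncated cones are also asymptotically
extremal in Theorem \ref{T:Main}(1). Nevertheless, every extremal sequence
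resembles a cone in one direction.

\begin{cor}
Let $K_n\subset\R^n$ be normalized convex bodies with $n\rho(K_n)\to e$, or
with $n\tau_p(K_n)\to\tau_*$ for some $p=p(n)\in[1,p_n]$. Then there are unit
vectors $u_n$ such that the law of $1+\inprod{u_n}x$ under $m_{K_n}$ converges
to the standard exponential law.
\end{cor}

\begin{proof}
By (\ref{E:Lip}), $\gamma_u(1/2)\ge1/2$ for every $u$. Suppose that, for some
$0<\delta<1/2$ and infinitely many $n$, we had $\gamma_u(1/2)\ge1/2+2\delta$
for all unit vectors $u$. Then $\gamma_u\ge\delta$ on $[0,1+\delta]$. So
(\ref{E:Hyp}) would hold with $\beta=1+\delta$ and $b=b(\delta)$, contradicting
(\ref{E:General}).

Hence $\gamma_{u_n}(1/2)\to1/2$ for suitable $u_n$. By (\ref{E:Lip}) again,
$\gamma_{u_n}(s)\to1-s$ uniformly on $[0,1/2]$. The Laplace transforms of the
tight sequence $1+\inprod{u_n}x$ therefore converge on that interval to
$1/(1-s)$, which identifies the limit.
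\end{proof}

We remark that Theorems \ref{T:Main} and \ref{T:Diam} do not need the full KLS
theorem. With Klartag's earlier bound $P\le C\|\Sigma\|\log n$ in (\ref{E:KLS})
\cite{Klartag}, the same proofs give Theorems \ref{T:Exp} and \ref{T:Iso} with
$\exp(C(\log n)^C)$ in place of $n^C$, and (I4) loses a factor $\sqrt{\log n}$.
The terms neglected in the proof of (\ref{E:General}) remain negligible.

\end{document}
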